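# Optimal Depth and Size of Proximity-aware Graph Neural Networks with Stochastic Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Message Passing (SMP) makes a graph neural network (GNN) proximity-aware by propagating random signals. Zhang et al. proved that $K$ layers and $O(\epsilon^{-2}\log(1/\delta))$ Gaussian dimensions preserve the proximity $\tilde{\mathbf A}^{2K}$ with error $\epsilon$ and failure probability $\delta$. In this paper, we determine the best possible guarantee at every depth $L$, up to absolute constants. Let $\rho_n$ be the error of the best degree-$n$ approximation of $x^{2K}$ on $[-1,1]$. We first show that every GNN with $b$-bit node representations has error $\Omega(\rho_{2L}+\rho_L\sqrt\lambda+\lambda)$, where $\lambda=\log(1/\delta)/b$, whatever its signals, layers and decoder. Then, we give a model with linear propagation that attains this bound. At depth $K$, the optimal size is $\Theta\big((\epsilon^{-1}+K^{-1}(16/27)^K\epsilon^{-2})\log(1/\delta)\big)$ bits. At depth $\lceil\sqrt{2K\ln(4/\epsilon)}\,\rceil$, it is $\Theta(\epsilon^{-1}\log(1/\delta))$ bits. The same three-term formula holds for personalized PageRank and a wide class of other diffusion proximities.

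## 1 Introduction

Graph neural networks (GNNs) compute node representations by exchanging messages along edges [2]. In link prediction and related tasks, the representations are computed once and stored. A decoder later scores a pair of nodes from their two representations. Two basic costs of this approach are the depth of the network and the size of each stored representation.

Zhang et al. [1] showed that deterministic permutation-equivariant GNNs cannot preserve non-trivial walk-based proximities, and proposed Stochastic Message Passing (SMP) as a remedy. Their main guarantee [1, Theorem 2] concerns the representation $\tilde{\mathbf A}^K\mathbf E$, where $\tilde{\mathbf A}$ is the normalized adjacency matrix and $\mathbf E$ is a Gaussian matrix with $d$ columns. With $d=O(\epsilon^{-2}\log(1/\delta))$, a normalized inner product recovers any given entry of $\tilde{\mathbf A}^K(\tilde{\mathbf A}^K)^T=\tilde{\mathbf A}^{2K}$ within $\epsilon$, with probability $1-\delta$. A finer analysis of that model cannot improve the dependence on $\epsilon$, since its error on two isolated nodes has order $d^{-1/2}$ for every $K$.

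Can another GNN preserve the same proximity with fewer layers and smaller representations, and where is the limit? We answer both questions. Consider a diffusion proximity $f(\tilde{\mathbf A})$, such as $f(x)=x^{2K}$, and let $\rho_n$ be the distance from $f$ to the polynomials of degree at most $n$. Under a mild condition on $f$, the optimal error with $L$ layers and $b$ bits per node is

$$
\Theta\left(\rho_{2L}+\rho_L\sqrt{\frac{\log(1/\delta)}{b}}+\frac{\log(1/\delta)}{b}\right).
$$

The first term is the part of the proximity that the two nodes cannot see even jointly. The second is the part that they see only jointly, and only this part is subject to the random projection rate. The third is the part that a single node sees.

Table 1 compares the results for $\tilde{\mathbf A}^{2K}$. When $K$ is much larger than $\log(1/\epsilon)$, the depth and the size both improve on [1], from $K$ to $O(\sqrt{K\log(1/\epsilon)})$ and from $\epsilon^{-2}$ to $\epsilon^{-1}$.

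**Table 1.** Preserving $2K$-step proximities. Sizes are in units of $\log(1/\delta)$, up to constants.

| Method | Depth | Size per node |
|---|---|---|
| Gaussian SMP [1] | $K$ | $\epsilon^{-2}$ reals |
| Filtered random projection, as in [10] | $O(\sqrt{K\log(1/\epsilon)})$ | $\epsilon^{-2}$ reals |
| Propagated hashing of transition probabilities, as in [13] | $2K$ | $\epsilon^{-1}$ |
| This paper, optimal at this depth | $K$ | $\epsilon^{-1}+K^{-1}(16/27)^K\epsilon^{-2}$ bits |
| This paper, optimal over all depths | $\lceil\sqrt{2K\ln(4/\epsilon)}\,\rceil$ | $\epsilon^{-1}$ bits |

We make three contributions.

- We prove a lower bound for all stochastic message-passing GNNs. It holds on simple unweighted graphs, with unlimited message sizes and arbitrary decoders (Theorem 1).
- We propose degree-gated SMP, which matches the lower bound without logarithmic losses or any dependence on the graph size (Theorem 2). Its hidden layers are wider than its output by a factor at most logarithmic in the maximum degree.
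- We work out the trade-off for $\tilde{\mathbf A}^{2K}$ and for personalized PageRank (Corollaries 2 and 3).

Section 2 discusses earlier work. Section 3 sets up the problem and proves the lower bound. Section 4 presents the model and its guarantee. Section 5 treats the two examples, and Section 6 concludes. One technical lemma is proved in the appendix.

## 2 Related Work

We discuss random node features, sketches of proximities, and polynomial approximation.

Random features increase the expressive power of GNNs [3] and make them universal on graphs of a fixed size [4]. Recent work gives approximation rates [5] and studies what survives across graph sizes [6]. Loukas [7] derives depth and width lower bounds from distributed computing, where the bottleneck is the capacity of the messages. We leave messages unrestricted and bound the stored representation.

Several methods estimate pairwise quantities from random node representations. Dong et al. [8] estimate common neighbors by linear message passing, and Chamberlain et al. [9] propagate set sketches. Ramasamy and Madhow [10] apply polynomial filters to random projections. Random features for graph kernels are studied in [11], [12].

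Apart from [1], the closest work is that of Sarlós et al. [13]. They propagate Count-Min sketches to answer personalized PageRank queries with size of order $\epsilon^{-1}\log(1/\delta)$ per node, and prove matching space lower bounds on directed graphs. The rate $\epsilon^{-1}$ at unrestricted depth is therefore theirs. It rests on the bounded $\ell_1$ norm of probability vectors, as do the related bounds for CountSketch [14], [15]. The rows of $\tilde{\mathbf A}^K$ have unbounded $\ell_1$ norm, and our lower bound shows that this rate can fail at depth $K$. To our knowledge, the dependence of the optimal size on the depth has not been determined before.

Chebyshev polynomials approximate $x^t$ with degree $O(\sqrt{t\log(1/\epsilon)})$ [16], [17], and Bianchi [18] discusses this acceleration for GNNs. Montanaro and Shao [19] use weighted paths to relate the query complexity of matrix functions to approximate degree. Our hard instances are also path-like, but they must be unweighted and must carry a communication problem.

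We borrow several other ideas. The reduction through majority functions follows Jayram et al. [20], and indexing over an alphabet of size $1/\delta$ follows Jayram and Woodruff [21]. Reversibility is used to estimate undirected PageRank from either endpoint in [22]. Applying random projection only to a small residual is a standard form of variance reduction, as in [23].

## 3 Stochastic GNNs and Their Limits

In this section, we define the proximities and the class of networks, and then prove the lower bound.

Graphs $G=(\mathcal V,\mathcal E)$ are finite, simple, undirected and unweighted, with $N$ nodes and adjacency matrix $\mathbf A$. Let $\tilde d_i$ be the degree of node $i$ plus one, and let $\tilde{\mathbf D}=\operatorname{diag}(\tilde d_i)$. Put

$$
\tilde{\mathbf A}=\tilde{\mathbf D}^{-1/2}(\mathbf A+\mathbf I)\tilde{\mathbf D}^{-1/2},\qquad \mathbf P=\tilde{\mathbf D}^{-1}(\mathbf A+\mathbf I).
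$$

Write $\|p\|=\max_{|x|\le1}|p(x)|$. For a power series $p$ with absolutely summable coefficients,

$$
p(\tilde{\mathbf A})_{i,v}=\sqrt{\tilde d_i/\tilde d_v}\;p(\mathbf P)_{i,v},\qquad \|p(\tilde{\mathbf A})_{i,:}\|_2\le\|p\|. \tag{1}
$$

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\log$ has base 2.

**Definition 1 (Diffusion Proximity).** Let $\tau$ be a random non-negative integer and let $f(x)=\mathbb E[x^\tau]$. The associated proximity is $\mathbf S=f(\tilde{\mathbf A})$. We set

$$
\rho_n=\min_{\deg p\le n}\|f-p\|,\qquad \mu=\sup_{t\in\{1,2,\dots\}}\Pr(t\le\tau<2t).
$$

The proximity of [1, Theorem 2] has $\tau=2K$ and $\mu=1$. Geometric and Poisson lengths give personalized PageRank and the heat kernel.

**Definition 2 (Stochastic GNN).** Each node starts with its degree, a private random signal, and a random seed shared by all nodes. The signals are i.i.d. from an arbitrary distribution and independent of the seed. In each of $L$ layers, a node updates its state by an arbitrary measurable function of that state and the multiset of its neighbors' states. It then maps its state to a representation $\mathbf H_i\in\{0,1\}^b$. A decoder $\mathcal F_{\rm de}$ is any measurable real function of two representations and the seed.

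As in [1, Theorem 2], the same network and decoder serve all graphs. Node features play no role, and may be taken constant.

**Definition 3 (Optimal Error).** Let $\epsilon^*(L,b,\delta)$ be the infimum of all $\epsilon$ for which some stochastic GNN with $L$ layers and $b$ bits, and some decoder, satisfy

$$
\Pr\big(|\mathcal F_{\rm de}(\mathbf H_i,\mathbf H_j)-\mathbf S_{i,j}|>\epsilon\big)\le\delta \tag{2}
$$

for every graph and every pair of nodes $i,j$.

We count bits because one unrestricted real number can encode a whole neighborhood.

**Theorem 1.** *Let $\mathbf S$ be a diffusion proximity, $L\ge1$, $0<\delta\le1/4$, and $\lambda=\log(1/\delta)/b\le1$. Then*

$$
\epsilon^*(L,b,\delta)\ge c\,\big(\rho_{2L}+\rho_L\sqrt\lambda+\mu\lambda\big).
$$

The proof uses a Markov chain $X$ with integer parameters $m\ge2$ and $M\ge1$. Its states are $0,1,\dots,m$ and two leaves, one attached to $0$ and one to $m$.

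- From $0$ or $m$, it moves to the attached leaf with probability $M/(M+1)$, and one step along the path otherwise.
- From a leaf, it stays or moves back, each with probability $1/2$.
- From $1$ or $m-1$, it moves left, stays or moves right, each with probability $1/3$.
- From any other state, it moves left or right, each with probability $1/2$.

The chain is reversible, with weights $M+1$, $2M$, $3$ and $2$ for these four kinds of states. It starts at $0$ and is independent of $\tau$. A *crossing* is a segment of the trajectory from one of $0,m$ to the other that visits neither in between. Let $\kappa_t$ count the crossings completed by time $t$, and define

$$
\Pi=\sup_{m>2L,\ M\ge1}\Pr(X_\tau=m),\qquad \Pi_1=\sup_{m>L,\ M\ge1}\Pr(X_\tau=m,\ \kappa_\tau=1).
$$

These chains detect the best approximation error of every diffusion proximity up to a constant.

**Lemma 1.** *We have $\rho_{2L}\le C\,\Pi$ and $\rho_L\le C(\Pi+\Pi_1)$.*

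The proof is in Appendix A. We also need a form of Fano's inequality for lists.

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[q]=\{1,\dots,q\}$, and let $\mathcal R$ be independent of them. Suppose that lists $\mathcal L_1,\dots,\mathcal L_n\subseteq[q]$ are computed from $\mathcal R$ and a $b'$-bit message $W$. If $\delta\le1/4$, and $\Pr(\xi_s\in\mathcal L_s)\ge2/3$ and $\mathbb E|\mathcal L_s|\le2\delta q$ for all $s$, then $b'\ge c\,n\log(1/\delta)$.*

*Proof.* By independence, $b'\ge I(\xi;W,\mathcal R)\ge\sum_sI(\xi_s;W,\mathcal R)$. The event $\xi_s\in\mathcal L_s$ has probability at least $2/3$ under the joint law of $\xi_s$ and $(W,\mathcal R)$. Under the product of their laws, it has probability at most $2\delta\le1/2$. By data processing, each summand is at least the binary relative entropy $\mathrm{kl}(2/3\,\|\,2\delta)\ge c\log(1/\delta)$. ∎

Finally, consider a reversible chain with weights $\nu$, started at a state $o$ of a set $\mathcal U$. We use the standard bound

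$$
\Pr(\text{stay in }\mathcal U\text{ for }2s\text{ steps and end at }o)\ge\frac{\nu(o)}{\nu(\mathcal U)}\Pr(\text{stay in }\mathcal U\text{ for }s\text{ steps})^2. \tag{3}
$$

Indeed, if $Q$ is the transition matrix restricted to $\mathcal U$, the left side equals $\nu(o)\sum_vQ^s(o,v)^2/\nu(v)$, and the Cauchy–Schwarz inequality applies.

*Proof of Theorem 1.* Fix a network and decoder satisfying (2). We show that $\epsilon\ge\Pi/2$, $\epsilon\ge c\,\Pi_1\sqrt\lambda$ and $\epsilon\ge c\mu\lambda$. Since $\lambda\le1$, Lemma 1 then gives the theorem.

**Step 1: realizing the chain in a simple graph.** Fix $m$, $M$ and a large integer $w$. A *tube* has levels $1,\dots,m-1$. Levels $1$ and $m-1$ have $w^2$ nodes, and the others have $w$ nodes.

For $m\ge4$, consecutive levels among $2,\dots,m-2$ are completely joined. Each node of level $2$ has $w$ private neighbors in level $1$, and each node of level $m-2$ has $w$ private neighbors in level $m-1$. For $m=3$, the two levels are joined by a perfect matching. For $m=2$, there is one level and no internal edge.

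Let $x,y:\Omega\to\{\pm1\}$ have mean zero on a finite set $\Omega$, and let $\gamma$ be the mean of $xy$. The graph $G_{x,y}$ has one tube for each $\omega\in\Omega$, two hubs $i_\pm$ at level $0$, and two hubs $j_\pm$ at level $m$. In tube $\omega$, all of level $1$ is joined to $i_{x(\omega)}$, and all of level $m-1$ is joined to $j_{y(\omega)}$. Each hub thus has $|\Omega|w^2/2$ neighbors in tubes, and we give it $M$ times as many pendant leaves. The node set and all degrees are independent of $x$ and $y$.

Start the walk $\mathbf P$ at $i_+$ and record only its level, treating the left leaves and the right leaves as two further levels. The transition probabilities between levels do not depend on the node within a level. The recorded process is therefore a Markov chain, and its transition probabilities converge to those of $X$ as $w\to\infty$.

Given the recorded trajectory, each departure from a hub into a tube uses a uniformly random tube at that hub. Each crossing thus preserves the sign of the hub with probability $(1+\gamma)/2$, independently of the others. All hubs have the same degree, so (1) and dominated convergence give

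$$
\lim_{w\to\infty}\mathbf S_{i_+,j_+}=\tfrac12\,\mathbb E\big[\mathbf 1\{X_\tau=m\}(1+\gamma^{\kappa_\tau})\big]. \tag{4}
$$

**Step 2: $\epsilon\ge\Pi/2$.** Let $m>2L$ and $x=y$. The graph consists of two isomorphic components, as in the proof of [1, Theorem 1]. The balls of radius $L$ around $i_+$, $j_+$ and $j_-$ are disjoint. Given the seed, the pairs $(\mathbf H_{i_+},\mathbf H_{j_+})$ and $(\mathbf H_{i_+},\mathbf H_{j_-})$ therefore have the same law. Since $\mathbf S_{i_+,j_-}=0$ and $\delta<1/2$, we obtain $\mathbf S_{i_+,j_+}\le2\epsilon$. Now apply (4) with $\gamma=1$.

**Step 3: $\epsilon\ge c\,\Pi_1\sqrt\lambda$.** Let $m>L$, and let $\mathcal R$ consist of all signals and the seed. Changing $y$ changes no initial state, and changes neighbor sets only at levels $m-1$ and $m$. By induction on $l$, the state after $l$ layers of a node at level $h$ does not depend on $y$ when $h+l<m$ (left leaves count as level $-1$). Hence $\mathbf H_{i_+}$ is a function of $(x,\mathcal R)$. By symmetry, $\mathbf H_{j_+}$ is a function of $(y,\mathcal R)$.

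Take $q=\lceil1/\delta\rceil$, an odd integer $k$, and $\Omega=\{\pm1\}^{[k]\times[q]}$. For a uniform $\xi\in[q]^k$ and a query $(s,a)\in[k]\times[q]$, put

$$
x(\omega)=\operatorname{sign}\sum_{r=1}^k\omega_{r,\xi_r},\qquad y(\omega)=\omega_{s,a}.
$$

If $a\ne\xi_s$, then $\gamma=0$. If $a=\xi_s$, then $\gamma=\binom{k-1}{(k-1)/2}2^{1-k}\ge(2k)^{-1/2}$. By (4), the limiting proximities in these two cases differ by at least

$$
\zeta=(8k)^{-1/2}\Pr(X_\tau=m,\ \kappa_\tau=1).
$$

Suppose that $2\epsilon<\zeta$, and take $w$ large enough that the two actual proximities differ by more than $2\epsilon$. Let $\mathcal L_s$ contain those $a$ for which the decoder's output exceeds their midpoint. These lists are computed from $\mathbf H_{i_+}$ and $\mathcal R$. They satisfy $\Pr(\xi_s\in\mathcal L_s)\ge3/4$ and $\mathbb E|\mathcal L_s|\le1+\delta q\le2\delta q$.

Lemma 2 now gives $k\le C/\lambda$. For the least odd $k>C/\lambda$, we must therefore have $2\epsilon\ge\zeta$. Taking the supremum over $m$ and $M$ proves the claim.

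**Step 4: $\epsilon\ge c\mu\lambda$.** Fix $t_0\ge1$ with $\mu_0=\Pr(t_0\le\tau<2t_0)>0$, and take new integers $k$ and $q$. Create $n=kq$ left hubs, and $n$ right hubs indexed by $[k]\times[q]$. For every left hub $i$ and $s\in[k]$, choose $\xi_{i,s}\in[q]$ independently and uniformly. *Link* $i$ to the right hub $(s,\xi_{i,s})$, both by an edge and by a path of length two through a new node. Give every hub $D=48kt_0$ pendant leaves. A hub and its leaves form a *star*.

Consider a linked pair $i$ and $j=(s,\xi_{i,s})$. By Markov's inequality, $j$ has at most $12k$ links with probability at least $11/12$. In that case, both $\tilde d_i$ and $\tilde d_j$ lie in $[D,2D]$. A walk from either hub then stays in its star for $t_0$ steps with probability at least $1-24kt_0/D=1/2$. By (3), for any even time up to $2t_0$, it stays in the star until that time and ends at the hub with probability at least $1/12$.

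Let $t_0\le t<2t_0$. A walk of length $t$ can spend an even time in the star of $i$, move to $j$, and spend the remaining even time in the star of $j$. It uses the edge if $t$ is odd and the path if $t$ is even. There are $\lceil t/2\rceil$ possible departure times, so

$$
(\mathbf P^t)_{i,j}\ge\frac{t_0}{2}\cdot\frac1{12^2}\cdot\frac1{6D}\ge\frac ck .
$$

By (1), $\mathbf S_{i,j}\ge3\zeta$, where now $\zeta=c\mu_0/k$.

Suppose that $\epsilon\le\zeta$. Let $\mathcal L_{i,s}$ contain those $a$ for which the decoder returns at least $2\zeta$ on $i$ and $(s,a)$. Then $\Pr(\xi_{i,s}\in\mathcal L_{i,s})\ge3/4-1/12=2/3$.

Every right hub $j'$ satisfies $\mathbf S_{i,j'}\le\sqrt2f(\mathbf P)_{i,j'}$, and $f(\mathbf P)$ is stochastic. Thus at most $\sqrt2/\zeta$ right hubs have $\mathbf S_{i,j'}\ge\zeta$. Each of the others is listed with probability at most $\delta$. For large $q$, we get $\mathbb E|\mathcal L_{i,s}|\le\sqrt2/\zeta+\delta q\le2\delta q$.

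Apply Lemma 2 with the $2n$ hub representations as the message. It gives $2nb\ge c\,nk\log(1/\delta)$, that is, $k\le C/\lambda$. For the least $k>C/\lambda$, we must therefore have $\epsilon>\zeta\ge c\mu_0\lambda$. Taking the supremum over $t_0$ completes the proof. ∎

## 4 Degree-gated Stochastic Message Passing

In this section, we construct a model that matches Theorem 1. We first describe its components and then prove the guarantee.

### 4.1 The Framework

The model splits $f$ into a filter that one node can evaluate and a small residual that two nodes evaluate together.

**Lemma 3.** *There are polynomials $p,\alpha_1,\alpha_2,\beta_1,\beta_2$ of degree at most $L$, with $\|\alpha_k\|,\|\beta_k\|\le1$, such that*

$$
\big\|f-p-16\rho_L(\alpha_1\beta_1+\alpha_2\beta_2)\big\|\le\rho_{2L}.
$$

*In particular, $\|f-p\|\le33\rho_L$ and $\|p\|\le34$.*

*Proof.* Let $p_n$ be a best approximation of $f$ of degree at most $n$, and let $r=p_{2L}-p_L$. Then $\|r\|\le2\rho_L$. Write $r(\cos\varphi)=\sum_{|k|\le2L}r_ke^{\mathrm ik\varphi}$, where $r_k=r_{-k}$ is real. With $a=\lceil L/2\rceil$, define

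$$
R_n(\varphi)=\sum_k\max\Big(0,\ 1-\frac{|k-na|}{a}\Big)\,r_ke^{\mathrm ik\varphi}.
$$

This is the convolution of $r(\cos\varphi)$ with a modulated Fejér kernel, so $|R_n|\le2\rho_L$. The triangular weights sum to one over $n$, and $4a\ge2L$. Hence

$$
r(\cos\varphi)=R_0+2\operatorname{Re}R_1+2\operatorname{Re}R_2+2\operatorname{Re}(R_3+R_4).
$$

The first two terms have degree at most $2a-1\le L$. For the other two, we use the identity

$$
2\operatorname{Re}R=\cos(s\varphi)\cdot4\operatorname{Re}(e^{-\mathrm is\varphi}R)-2\operatorname{Re}(e^{-2\mathrm is\varphi}R).
$$

Take $s=a$ for $R=R_2$, whose frequencies lie in $(a,3a)$. Take $s=L$ for $R=R_3+R_4$, whose frequencies lie in $(L,2L]$. In both cases, the two real parts on the right are cosine polynomials of degree at most $L$. They are therefore polynomials of degree at most $L$ in $x=\cos\varphi$.

For $k=1,2$ respectively, set $\alpha_k=\cos(s\varphi)$ and $16\rho_L\beta_k=4\operatorname{Re}(e^{-\mathrm is\varphi}R)$, with $\beta_k=0$ if $\rho_L=0$. Then $\|\beta_k\|\le1$. Let $p$ be $p_L$ plus all the remaining terms. This gives $p+16\rho_L(\alpha_1\beta_1+\alpha_2\beta_2)=p_{2L}$. ∎

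**Signals.** Fix an integer $B\ge2$. The rows of $\mathbf E\in\mathbb R^{N\times B}$ are independent and uniform over the $2B$ signed standard basis vectors, as in CountSketch [14]. For fixed row vectors $\mathbf x,\mathbf y$, we have $\mathbb E\|\mathbf{xE}\|_2^2=\|\mathbf x\|_2^2$ and, by [15, Lemma 3],

$$
\mathbb E\big|\langle\mathbf{xE},\mathbf{yE}\rangle-\langle\mathbf x,\mathbf y\rangle\big|\le\min\Big(\frac{\|\mathbf x\|_1\|\mathbf y\|_1}{B},\ \sqrt{\frac2B}\,\|\mathbf x\|_2\|\mathbf y\|_2\Big). \tag{5}
$$

**Degree gate.** By (1), a row of $\mathbf S$ can have large $\ell_1$ norm only because of nodes of much smaller degree. We suppress their signals, so that each proximity is stored at its endpoint of smaller degree.

Let $\Lambda$ be one plus the sum of the absolute values of the monomial coefficients of $p$. The Chebyshev coefficients of $p$ are at most $2\|p\|$ in absolute value, and the coefficients of the Chebyshev polynomial $T_k$ have absolute sum at most $3^k$. Thus $\Lambda=O(3^L)$. Let $J$ be the least integer with $2^{(J-1)/2}\ge\Lambda B^2$, so that $J=O(L+\log B)$. For nodes $v$ and integers $n$, define

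$$
\ell_v=\lfloor\log\tilde d_v\rfloor,\qquad
F(n)=\begin{cases}\frac12B^{n/J}&\text{if }J\text{ divides }n,\\ B^{\lfloor n/J\rfloor}&\text{otherwise.}\end{cases}
$$

The gated input has $J$ blocks of width $B$. Node $v$ writes $B^{\lfloor\ell_v/J\rfloor}\mathbf E_{v,:}$ in block $\ell_v\bmod J$ and zeros elsewhere. We apply $p(\tilde{\mathbf A})$ to this input. Node $i$ then sums its blocks, giving block $k$ the weight $F(k-\ell_i)$. Since $F(n+J)=BF(n)$, the result is

$$
\mathbf Y=\mathbf{QE},\qquad\text{where }\mathbf Q_{i,v}=F(\ell_v-\ell_i)\,p(\tilde{\mathbf A})_{i,v}.
$$

**Representation and decoder.** We also compute $\mathbf U^k=\alpha_k(\tilde{\mathbf A})\mathbf E$ and $\mathbf V^k=\beta_k(\tilde{\mathbf A})\mathbf E$ for $k=1,2$. Node $i$ stores its rows of $\mathbf E,\mathbf Y,\mathbf U^1,\mathbf U^2,\mathbf V^1,\mathbf V^2$. All six matrices are linear in $\mathbf E$ and are computed in $L$ layers, without a shared seed. The basic estimate is

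$$
\hat{\mathbf S}_{i,j}=\langle\mathbf Y_{i,:},\mathbf E_{j,:}\rangle+\langle\mathbf E_{i,:},\mathbf Y_{j,:}\rangle+16\rho_L\sum_{k=1}^2\langle\mathbf U^k_{i,:},\mathbf V^k_{j,:}\rangle. \tag{6}
$$

Degree-gated SMP runs $\lceil C\log(1/\delta)\rceil$ independent copies in parallel, and its decoder returns the median of their estimates. In total, the stochastic matrix has $d=O(B\log(1/\delta))$ columns.

**Time Complexity.** If the maximum degree is $\Delta$, at most $J'=\min\{J,\ 1+\log(\Delta+1)\}$ blocks are non-zero. The hidden width is $O(J'd)$, and propagation takes $O(L(N+|\mathcal E|)J'd)$ operations, in exact arithmetic as in [1]. Decoding takes $O(d)$ operations.

### 4.2 The Guarantee

**Lemma 4.** *Each row of $\mathbf Q$ can be written as $\mathbf x'+\mathbf x''$ with $\|\mathbf x'\|_1\le3$ and $\|\mathbf x''\|_2\le33\rho_L+34/B$. Moreover, for all $i,j$,*

$$
|\mathbf Q_{i,j}+\mathbf Q_{j,i}-p(\tilde{\mathbf A})_{i,j}|\le35/B.
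$$

*Proof.* Split row $i$ according to $n=\ell_v-\ell_i$, and use (1).

- For $n<0$, we have $F(n)\le1/B$. These entries have $\ell_2$ norm at most $34/B$.
- For $0\le n<J$, we have $F(n)\le1$ and $\tilde d_i<2\tilde d_v$. Write $p=f+(p-f)$. The contribution of $f$ has $\ell_1$ norm at most $\sqrt2$. That of $p-f$ has $\ell_2$ norm at most $33\rho_L$.
- For $n\ge J$, we have $|\mathbf Q_{i,v}|\le B^{n/J}2^{(1-n)/2}|p(\mathbf P)_{i,v}|$. The prefactor is non-increasing in $n$, and is at most $1/(\Lambda B)$ at $n=J$. Since $\|p(\mathbf P)_{i,:}\|_1\le\Lambda$, these entries have $\ell_1$ norm at most $1/B$.

This proves the first claim. For the second, assume by symmetry that $n=\ell_j-\ell_i\ge0$. If $n=0$, the difference vanishes because $F(0)=1/2$. If $n>0$, then $|\mathbf Q_{j,i}|\le34/B$. For $0<n<J$, we have $\mathbf Q_{i,j}=p(\tilde{\mathbf A})_{i,j}$. For $n\ge J$, we have $F(n)\ge1$, and so $|\mathbf Q_{i,j}-p(\tilde{\mathbf A})_{i,j}|\le|\mathbf Q_{i,j}|\le1/B$. ∎

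**Theorem 2.** *Let $\mathbf S$ be a diffusion proximity, $L\ge1$, $B\ge2$ and $0<\delta\le1/4$. On every graph and for every pair of nodes, degree-gated SMP with $L$ layers and $d=O(B\log(1/\delta))$ satisfies (2) with*

$$
\epsilon=\rho_{2L}+C\Big(\frac{\rho_L}{\sqrt B}+\frac1B\Big).
$$

*The same holds after each representation is rounded and encoded in $O(d)$ bits.*

*Proof.* Put $\eta=\rho_L/\sqrt B+1/B$ and $\mathbf S'=\big(p+16\rho_L(\alpha_1\beta_1+\alpha_2\beta_2)\big)(\tilde{\mathbf A})$. By Lemma 3, $|\mathbf S'_{i,j}-\mathbf S_{i,j}|\le\rho_{2L}$.

Consider one copy. Apply (5) to the two parts of the row in Lemma 4, with $\mathbf y$ the $j$-th basis vector. This gives

$$
\mathbb E\big|\langle\mathbf Y_{i,:},\mathbf E_{j,:}\rangle-\mathbf Q_{i,j}\big|\le\frac3B+\sqrt{\frac2B}\Big(33\rho_L+\frac{34}B\Big)\le C\eta .
$$

By (1), (5) and the symmetry of $\tilde{\mathbf A}$,

$$
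\mathbb E\big|\langle\mathbf U^k_{i,:},\mathbf V^k_{j,:}\rangle-(\alpha_k\beta_k)(\tilde{\mathbf A})_{i,j}\big|\le\sqrt{2/B}.
$$

Together with (6) and the second claim of Lemma 4, these bounds give

$$
\mathbb E|\hat{\mathbf S}_{i,j}-\mathbf S'_{i,j}|\le C\eta. \tag{7}
$$

Next, round the entries of $\mathbf Y$ toward zero to multiples of $\eta$. This changes (6) by at most $2\eta$. Round each entry of $\mathbf U^k$ and $\mathbf V^k$ to an adjacent multiple of $B^{-1/2}$, independently and without bias, using private random bits. Given $\mathbf E$, the change in $\langle\mathbf U^k_{i,:},\mathbf V^k_{j,:}\rangle$ has second moment at most

$$
\big(\|\mathbf U^k_{i,:}\|_2^2+\|\mathbf V^k_{j,:}\|_2^2+1\big)/B .
$$

The expectation of this quantity is at most $3/B$. Thus (7) remains true after rounding.

A node now holds $6B$ integers per copy. Lemma 4 and (1) give

$$
\mathbb E\|\mathbf Y_{i,:}\|_1\le3+\sqrt B\,(33\rho_L+34/B)\le CB\eta,\qquad
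\mathbb E\|\mathbf U^k_{i,:}\|_1,\ \mathbb E\|\mathbf V^k_{i,:}\|_1\le\sqrt B .
$$

The absolute values of the integers therefore have expected sum $O(B)$. Encode an integer $z$ in $|z|+2$ bits, by a sign and a unary code. The expected length is at most $C_1B$ for an absolute integer constant $C_1$. Allot $32C_1B$ bits to each copy, and store zero vectors if its code does not fit.

By Markov's inequality, an overflow occurs at $i$ or $j$ with probability at most $1/16$. By (7), the error $|\hat{\mathbf S}_{i,j}-\mathbf S'_{i,j}|$ exceeds $16C\eta$ with probability at most $1/16$. Each copy thus fails with probability at most $1/8$, with or without rounding. By Hoeffding's inequality, the median fails with probability at most $\delta$. ∎

**Remark 1.** Permuting the nodes together with their signals permutes the representations. The model is therefore permutation-equivariant in distribution. It can also be concatenated with an ordinary GNN on node features, so the reduction to a deterministic equivariant GNN in [1, Remark 1] still applies.

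**Corollary 1.** *Let $L\ge1$, $0<\delta\le1/4$, $b\ge C\log(1/\delta)$ and $\lambda=\log(1/\delta)/b$. For every diffusion proximity,*

$$
c\big(\rho_{2L}+\rho_L\sqrt\lambda+\mu\lambda\big)\le\epsilon^*(L,b,\delta)\le\rho_{2L}+C\big(\rho_L\sqrt\lambda+\lambda\big).
$$

*No size achieves an error below $c\rho_{2L}$. If $\mu$ is bounded below by a positive constant and $2\rho_{2L}\le\epsilon\le c\mu/4$ with $\epsilon>0$, the least size that achieves error $\epsilon$ is*

$$
b^*=\Theta\Big(\Big(\frac1\epsilon+\frac{\rho_L^2}{\epsilon^2}\Big)\log\frac1\delta\Big).
$$

*Proof.* Combine Theorem 1 with Theorem 2 for $B=\Theta(1/\lambda)$, and solve for $b$. A representation of fewer than $\log(1/\delta)$ bits can be padded so that $1/2\le\lambda\le1$. Theorem 1 then excludes it in both of the last two claims. ∎

## 5 Case Studies

In this section, we make Corollary 1 explicit for two proximities. Throughout, $0<\delta\le1/4$ and $\epsilon$ is below a small absolute constant.

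### 5.1 The Proximity of Gaussian SMP

Let $Z_t$ be the simple random walk on the integers started at $0$. For $f(x)=x^t$, Newman and Rivlin [16] proved that

$$
\frac1{4e}\Pr(|Z_t|>n)\le\rho_n\le\Pr(|Z_t|>n). \tag{8}
$$

**Corollary 2.** *Let $\mathbf S=\tilde{\mathbf A}^K(\tilde{\mathbf A}^K)^T$ with $K\ge1$.*

1. *At depth $L=K$, we have $b^*=\Theta\big((\epsilon^{-1}+K^{-1}(16/27)^K\epsilon^{-2})\log(1/\delta)\big)$.*
2. *At every depth $L\ge\min\{2K,\sqrt{2K\ln(4/\epsilon)}\}$, we have $b^*=\Theta(\epsilon^{-1}\log(1/\delta))$.*
3. *Suppose that $\epsilon\to0$, $K/\ln(1/\epsilon)\to\infty$ and $L^2/(K\ln(1/\epsilon))\to a\in(0,\infty)$. If $a<1$, then eventually no size suffices. If $a>1$, then*
$$
b^*=\epsilon^{-\max\{1,\ 2-a/2\}+o(1)}\log(1/\delta).
$$

*Proof.* We have $\mu=1$. For the first claim, $\rho_{2K}=0$. The binomial terms beyond $3K/2$ decrease with ratio at most $1/3$, so (8) and Stirling's formula give

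$$
\rho_K=\Theta\Big(4^{-K}\binom{2K}{\lfloor3K/2\rfloor+1}\Big)=\Theta\big(K^{-1/2}(16/27)^{K/2}\big).
$$

For the second claim, $\rho_L=0$ if $L\ge2K$. Otherwise, Hoeffding's inequality gives $\rho_n\le2e^{-n^2/(4K)}$, whence $\rho_L^2\le\epsilon$ and $\rho_{2L}\le\epsilon/2$.

For the third claim, $L/\sqrt K\to\infty$ and $L/K\to0$. For $n\in\{L,2L\}$, the moderate deviation estimate for the binomial distribution gives $\Pr(|Z_{2K}|>n)=\exp(-(1+o(1))n^2/(4K))$. Thus $\rho_L=\epsilon^{a/4+o(1)}$ and $\rho_{2L}=\epsilon^{a+o(1)}$. ∎

The first claim shows exactly how far [1, Theorem 2] can be improved at its own depth. The coefficient of $\epsilon^{-2}$ falls exponentially in $K$, and the size is $\Theta(\epsilon^{-1}\log(1/\delta))$ once $K\ge2\ln(1/\epsilon)$. For fixed $K$ and $\epsilon\to0$, no network of depth $K$ improves the exponent 2.

In the third claim, the optimal exponent approaches $3/2$ at the least feasible depth. It falls to $1$ when the depth grows by a factor of $\sqrt2$.

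### 5.2 Personalized PageRank

Let $\mathbf S=\alpha(\mathbf I-(1-\alpha)\tilde{\mathbf A})^{-1}$ with $0<\alpha\le1/2$, and put $\chi=(1-\sqrt{2\alpha-\alpha^2})/(1-\alpha)$.

**Corollary 3.** *For $L\ge1$ and $b\ge C\log(1/\delta)$, we have $\epsilon^*(L,b,\delta)=\Theta(\chi^{2L}+\lambda)$, uniformly in $\alpha$.*

*Proof.* Taking $t=\lceil1/\alpha\rceil$ shows that $\mu\ge c$. By a classical formula of Chebyshev [24], the best degree-$n$ approximation error of $1/(a-x)$ on $[-1,1]$, for $a>1$, is $(a-\sqrt{a^2-1})^n/(a^2-1)$. Hence $\rho_n=\frac{1-\alpha}{2-\alpha}\chi^n$. In particular, $\rho_L^2\le\rho_{2L}$, so $\rho_L\sqrt\lambda\le\rho_{2L}+\lambda$. Now apply Corollary 1. ∎

The optimal size is therefore reached at depth $\lceil\ln(1/\epsilon)/(2\ln(1/\chi))\rceil$, where $\ln(1/\chi)\sim\sqrt{2\alpha}$ for small $\alpha$. As $\epsilon\to0$, this is within a factor $1+o(1)$ of the depth needed even with unlimited size. Sketching by power iteration, as in [13], uses depth of order $\ln(1/\epsilon)/\alpha$.

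## 6 Conclusion

We have determined the optimal trade-off between depth, representation size, error and confidence for the proximity preserved by SMP. The same characterization holds for every diffusion proximity with $\mu$ bounded below, and linear propagation of sparse signals attains it.

Two questions remain open. Our lower bound does not show whether the extra factor $J'$ in the hidden width is necessary. Also, when the walk length is spread over many scales, $\mu$ is small and the last terms of our two bounds differ by that factor.

## Appendix A: Proof of Lemma 1

Let the simple random walk $Z$ be independent of $\tau$. Define

$$
\theta=\Pr(\tau>20L^2),\qquad a_k=\Pr(|Z_\tau|=k,\ \tau\le20L^2),\qquad \sigma_n=\max_{k\ge1}k\,a_{n+k}.
$$

We first bound $\rho_n$ in terms of $\theta$ and $\sigma_n$. We then show that the chain $X$ attains each of these two quantities up to a constant.

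### A.1 Polynomial Approximation

**Lemma 5.** *For $n\ge L$, we have $\rho_n\le\theta+32\sigma_n$.*

*Proof.* The identity $\cos^t\varphi=\mathbb E\cos(Z_t\varphi)$ gives $\|f-\sum_ka_kT_k\|\le\theta$. Up to a polynomial of degree at most $n$, the sum $\sum_ka_kT_k$ equals

$$
\sum_{k=1}^na_{n+k}(T_{n+k}-T_{n-k})+\sum_{k>2n}a_kT_k. \tag{9}
$$

For $0\le k\le t$ with $k\equiv t\pmod2$, we have

$$
\frac{\Pr(Z_t=k+2)}{\Pr(Z_t=k)}=\frac{t-k}{t+k+2}.
$$

Hence $a_{k+2}\le a_k$ for $k\ge1$. If $k>2n$ and $t\le20L^2\le20n^2$, the ratio is at most $1-1/(10n)$. The second sum in (9) thus has norm at most $10n(a_{2n+1}+a_{2n+2})\le20\sigma_n$.

At $x=\cos\varphi$, the first sum in (9) equals $-2\sin(n\varphi)\sum_{k=1}^na_{n+k}\sin(k\varphi)$. We bound the odd and the even $k$ separately, by the classical argument for sine series with monotone coefficients [25, Chapter V]. Each of the two sums keeps its absolute value under $\varphi\mapsto\pi-\varphi$, so we may assume $0<\varphi\le\pi/2$.

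Each term with $k\le1/\varphi$ has absolute value at most $\sigma_n\varphi$, so these terms contribute at most $\sigma_n$. The remaining coefficients are non-increasing and at most $\sigma_n\varphi$. Sums of $\sin(k\varphi)$ over progressions of step two are bounded by $1/\sin\varphi$. By Abel summation, the remaining terms contribute at most $\sigma_n\varphi/\sin\varphi\le2\sigma_n$. The first sum in (9) therefore has norm at most $12\sigma_n$. ∎

### A.2 Trajectories with One Crossing

**Lemma 6.** *For $m\ge2$, $M\ge1$ and $t\le20m^2$,*

$$
\Pr(X_t=m,\ \kappa_t=1)\ge cM\Pr(Z_t=m+2M-2).
$$

*Proof.* We may assume that the right side is positive. Then $t\equiv m\pmod2$ and $t\ge m+2M-2$. Let $g(s)$ be the probability that $X_s=0$ and $X$ has not visited $m$ by time $s$.

For $2s\le20m^2$, put $r=\min\{m,\lceil\sqrt{s+1}\,\rceil+1\}$. Then $r\ge2$ and $s\le10r^2$. Erase the steps in which $X$ stays put or moves to or from a leaf. Until it hits $r$, the remaining process has the law of $|Z|$. Hence $X$ avoids $r$ for $s$ steps with probability at least

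$$
\Pr\Big(\max_{l\le s}|Z_l|<r\Big)\ge\mathbb E\Big[\cos\frac{\pi Z_s}{2r}\cdot\mathbf 1\Big\{\max_{l\le s}|Z_l|<r\Big\}\Big]=\cos^s\frac{\pi}{2r}\ge c.
$$

The equality holds because $\cos(\pi k/(2r))$ is an eigenfunction of the walk killed at $\pm r$.

The left leaf and the states $0,\dots,r-1$ have total weight at most $3(M+r)$. By (3),

$$
g(2s)\ge c\,\frac{M+1}{M+r}\ge c\min\Big\{1,\frac M{\sqrt{s+1}}\Big\}.
$$

Each value of $Z_{2s}$ has probability at most $C/\sqrt{s+1}$. It follows that

$$
g(s)\ge c\sum_{a=0}^{M-1}\Pr(Z_s=2a)\qquad\text{for all }s\le20m^2, \tag{10}
$$

since the right side vanishes for odd $s$.

If $m=2$, then $t\le80$ and $M\le40$. The probability in the lemma is at least $g(t-2)/(3(M+1))\ge c$, which suffices. Assume from now on that $m\ge3$.

Put $\Gamma=(1-z^2)^{-1/2}$ and $u=(1-\sqrt{1-z^2})/z$, so that $u^{-1}-u=2/(z\Gamma)$. We use two standard generating functions [26, Chapters XI and XIV]. First, $\sum_s\Pr(Z_s=k)z^s=\Gamma u^k$ for $k\ge0$. Second, for a simple random walk started at $1$, the hitting time of $n\ge1$, on the event that $n$ is hit before $0$, has generating function $(u^{-1}-u)/(u^{-n}-u^n)$.

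Consider the crossings from $0$ to $m$ that visit each of $1$ and $m-1$ exactly once. Their generating function is

$$
\Psi(z)=\frac{z^3}{9(M+1)}\cdot\frac{u^{-1}-u}{u^{-(m-2)}-u^{m-2}}=\frac{2z^2}{9(M+1)\Gamma}\cdot\frac{u^{m-2}}{1-u^{2m-4}}.
$$

A trajectory with $X_t=m$ and $\kappa_t=1$ splits uniquely into a loop at $0$ avoiding $m$, a crossing, and a loop at $m$ avoiding $0$. By symmetry, both loops are counted by $g$. Since $\Psi$ has non-negative coefficients, (10) shows that the desired probability is at least the coefficient of $z^t$ in

$$
c^2\Big(\Gamma\sum_{a=0}^{M-1}u^{2a}\Big)^2\Psi(z)=\frac{2c^2z^2}{9(M+1)}\sum_{a,a'=0}^{M-1}\ \sum_{h\ge0}\Gamma u^{(2h+1)(m-2)+2a+2a'}.
$$

Every summand has non-negative coefficients. Keep the $M(M+1)/2$ summands with $h=0$ and $a+a'\le M-1$. In each of them, the coefficient of $z^{t-2}$ is

$$
\Pr(Z_{t-2}=m-2+2a+2a')\ge\Pr(Z_{t-2}=m+2M-4)\ge\Pr(Z_t=m+2M-2).
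$$

For the last inequality, put $k=m+2M-2\ge2$. Then $\Pr(Z_t=k)$ is a weighted average of the probabilities that $Z_{t-2}$ equals $k-2$, $k$ or $k+2$, and the first of these is the largest. Summing the retained terms proves the lemma. ∎

### A.3 Completing the Proof

Let $n\in\{L,2L\}$, and let $k$ attain the maximum defining $\sigma_n$. Choose $M=\lceil k/2\rceil$ and $m=n+k-2M+2\in\{n+1,n+2\}$. Averaging Lemma 6 over $\tau\le20L^2$ gives

$$
\Pr(X_\tau=m,\ \kappa_\tau=1)\ge cM\,a_{n+k}/2\ge c\,\sigma_n/4.
$$

Thus $\sigma_L\le C\,\Pi_1$ and $\sigma_{2L}\le C\,\Pi$.

It remains to bound $\theta$. Take $m=M=2L+2$ and $t_0=m^2\le16L^2$. By Lemma 6,

$$
\Pr(X_{t_0}=m)\ge c\,m\Pr(Z_{m^2}=3m-2).
$$

The right side is positive for every even $m\ge4$, and has a positive limit by the local central limit theorem. It is therefore bounded below by an absolute constant.

Apply (3) with $\mathcal U$ the whole state space, whose weight is at most $9m$. It shows that the chain started at $m$ is at $m$ after any even number of steps with probability at least $1/9$. The chain also returns to $m$ in three steps, through the leaf, with probability at least $1/5$. Hence it is at $m$ after any $s\ge2$ steps with probability at least $1/45$.

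Consequently, $\Pr(X_t=m)\ge c$ for all $t>20L^2$, and so $\theta\le C\,\Pi$. Lemma 5 now gives $\rho_{2L}\le C\,\Pi$ and $\rho_L\le C(\Pi+\Pi_1)$. ∎
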